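\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}

\title{Mirror Descent Is Universal among Efficient Learners\\ if and only if $\NP=\RP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Mirror Descent can match the regret of every polynomial-time online learner, using a polynomial-time distance generating function, if and only if $\NP=\RP$. Otherwise it loses a factor $d^{1/4-\varepsilon}$ in dimension $d$, even for nearly Euclidean norms. If factoring is hard for circuits, then on an explicit sequence of efficiently learnable problems no nearly optimal distance generating function has polynomial-size circuits.
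\end{abstract}

\section{Introduction}

Mirror Descent \cite{NY} turns a convex function, called the distance generating function or regularizer, into an online learning algorithm. Srebro, Sridharan and Tewari \cite{SST} proved that this recipe is universal. For every symmetric convex constraint set and data domain, some regularizer gives nearly optimal regret. The theorem is appealing because it suggests that the design of online algorithms reduces to the choice of one convex function. As its authors point out, however, the functions they construct need not be tractable, and an intractable regularizer does not give an efficient algorithm.

We cannot ask Mirror Descent to be efficient where nothing else is. The computational form of universality is therefore the following question. \emph{If some polynomial-time algorithm has low regret on a problem, does Mirror Descent have comparable regret with a polynomial-time regularizer?}

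We show that the answer is yes if and only if $\NP=\RP$ (Theorem~\ref{thm:main}). With an $\NP$ oracle, any efficient learner can be converted into Mirror Descent at the cost of a factor $4$ in regret. If $\NP\neq\RP$, there is a class of polynomial-time norms, each within a factor $\sqrt2$ of a Euclidean norm, with the following behavior over $n=d$ rounds. A simple efficient learner has the optimal regret $O(\sqrt n)$, and no efficient regularizer achieves $O(n^{3/4-\varepsilon})$.

One might hope that the difficulty lies only in finding the regularizer, which has to be done just once per problem. We rule this out as well (Theorem~\ref{thm:explicit}). We give one explicit sequence of norms on which an efficient learner has regret $d^{\varepsilon}\sqrt n$, and on which any regularizer with regret $d^{1/8-\varepsilon}\sqrt n$ can be used to factor integers. In both results the successful learner changes its regularizer in response to the data, in the spirit of AdaGrad \cite{DHS}. By \cite{SST}, such adaptation is never needed for nearly optimal worst-case regret. Our results show that it can be needed for efficiency.

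The argument has three parts. We first show that a learner's worst-case regret, viewed as a function of the comparator, is itself a good regularizer (Section~\ref{sec:formula}). Unlike the value of the game, this function involves no alternation of quantifiers. We then prove a converse to the usual analysis: if Mirror Descent has low regret, its regularizer must have small range and must be strongly convex above a small scale (Section~\ref{sec:converse}). Finally we construct norms for which any such function reveals an $\NP$ witness (Section~\ref{sec:decode}). Sections~\ref{sec:main} and~\ref{sec:example} combine these parts.

Universality was first proved for dual pairs of balls by Sridharan and Tewari \cite{ST} and then for general pairs in \cite{SST}, in both cases through Pisier's renorming theorem \cite{Pisier}. The closest later work is by Gatmiry, Schneider and Jegelka \cite{GSJ}. They remove the logarithmic loss in the $\sqrt n$ regime, and they compute a regularizer that is optimal up to a constant in time $\exp(O(d^2\log d))$. They also show that testing whether a given function is strongly convex is hard. That leaves open whether some good regularizer is easy to evaluate whenever learning is easy. Computational lower bounds for online learning, such as \cite{HK,WGKT,ABH}, apply to all learners in their models, so they do not separate Mirror Descent from other methods.

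Our constructions use several older ideas. The step that extends a history in Section~\ref{sec:formula} is modeled on Pisier's concatenation of martingales. Modifying a ball in one hidden direction is a standard device in oracle lower bounds for convex bodies \cite{BGKKLS}. Encoding a witness with a list-decodable code, so that a weak approximation reveals it, appears in work of Kumar and Sivakumar \cite{KS}.

\section{Efficient Online Convex Learning}\label{sec:setup}

Let $\W,\X\subset\reals^d$ be centrally symmetric convex bodies. We write $\norm{\cdot}$ for the norm with unit ball $\W$, and $\norm{x}_*=\max_{w\in\W}\ip{x}{w}$ for its dual. The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $|\cdot|$.

In round $t$ the learner picks $w_t\in\W$, sees $x_t\in\X$, and gains $\ip{x_t}{w_t}$. Put $S_t=x_1+\dots+x_t$. The regret of a learner $\A$, which we do not divide by $n$, is
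\[
\Reg_n(\A)=\sup_{x_1,\dots,x_n\in\X}\ \sup_{u\in\W}\ \E\sum_{t=1}^n\ip{x_t}{u-w_t}.
\]
The expectation is over the learner's coins. Since $0\in\X$, a bound on $\Reg_n$ also holds for shorter sequences. The usual linearization extends our upper bounds for Mirror Descent to convex costs with subgradients in $\X$.

Let $\rho=\max_{x\in\X}\norm{x}_*$. Feeding one vector with random signs shows that every learner has regret at least $\rho\max\{1,\sqrt{n/2}\}$. We call the problem \emph{dual} if $\X$ is the polar $\W^\circ$, in which case $\rho=1$.

We treat both common forms of Mirror Descent, with the step size absorbed into the regularizer. The \emph{greedy} form is the one in \cite{SST}. It takes a function $\Psi$ that is differentiable and strictly convex on a neighborhood of $\W$, and plays
\[
w_1=\argmin_{w\in\W}\Psi(w),\qquad w_{t+1}=\argmin_{w\in\W}\ \Delta(w|w_t)-\ip{x_t}{w},
\]
where $\Delta(w|w')=\Psi(w)-\Psi(w')-\ip{\nabla\Psi(w')}{w-w'}$. The \emph{lazy} form, or Follow the Regularized Leader, plays
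\[
w_t=\argmin_{w\in\W}\ \Psi_t(w)-\ip{S_{t-1}}{w}.
\]
Here $\Psi_1,\dots,\Psi_n$ are fixed in advance, strictly convex, lower semicontinuous, and finite in the interior of $\W$. The lazy form thus allows any schedule of step sizes. It also covers the greedy form for regularizers whose gradient blows up at the boundary of $\W$, since the two forms then agree.

\begin{definition}
A \emph{problem class} is a set of strings $\pi$, each describing a pair $(\W,\X)$. The dimension and the absolute logarithms of the inner and outer radii must be polynomial in the length of $\pi$, and one polynomial-time algorithm must solve weak membership for both bodies.

An \emph{efficient learner} is a randomized polynomial-time algorithm that computes $w_t$ from $\pi$, $1^n$ and $x_1,\dots,x_{t-1}$. Its regret is taken over rational sequences.

An \emph{efficient regularizer} assigns a function $\Psi$, or a sequence $(\Psi_t)$, to each $\pi$, each $n$ and each random seed of polynomial length. A bounded-error polynomial-time algorithm must evaluate it to any given number of bits at rational interior points of $\W$. It \emph{has regret at most $B$} if Mirror Descent has regret at most $B$ for at least $2/3$ of the seeds.
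\end{definition}

We use the ellipsoid method \cite{GLS} freely. For bodies as above, weak membership yields polynomial-time convex minimization over the body and weak membership in its polar. The learners we design are described in exact arithmetic. Computing their plays to polynomially many bits, and shrinking them slightly to stay in $\W$, changes the regret by at most $1$.

\section{From Learners to Regularizers}\label{sec:formula}

Let $\X'\subset\X$ be a symmetric set with $0\in\X'$ and $\conv\X'\supset\alpha\X$. Let $\A$ be a deterministic learner whose regret on sequences from $\X'$ is at most $B$. Define
\begin{equation}\label{eq:formula}
r_t(w)=\sup_{x_1,\dots,x_t\in\X'}\ \sum_{s=1}^t\ip{x_s}{w-\A(x_1,\dots,x_{s-1})},\qquad
\Psi_\A(w)=\frac1n\sum_{t=1}^n r_t(w).
\end{equation}
The function $\Psi_\A$ is convex and Lipschitz on $\reals^d$.

\begin{lemma}\label{lem:formula}
Let $\Psi$ be differentiable and strictly convex, with $|\alpha\Psi-\Psi_\A|\le\zeta$ on $\W$. Then both forms of Mirror Descent with $\Psi$ have regret at most $(3B+(4n+2)\zeta)/\alpha$.
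\end{lemma}

\begin{proof}
Take $w,w'\in\W$ with midpoint $m$, and take $x\in\X'$. Extend any history of length $t$ by $x$ when the comparator is $w'$, and by $-x$ when it is $w$. The learner's next play is the same in both cases, so it cancels when the two regrets are added. Hence
\[
r_{t+1}(w)+r_{t+1}(w')\ge 2r_t(m)+\ip{x}{w'-w}.
\]
Average over $t=0,\dots,n-1$, using $r_0=0$ and $0\le r_t\le B$ on $\W$. The resulting inequality is linear in $x$, so it extends to $\conv\X'$. With $\beta=(2B/n+4\zeta)/\alpha$ we obtain
\begin{equation}\label{eq:mid}
\Psi(w)+\Psi(w')-2\Psi(m)\ge\ip{x}{w'-w}-\beta\qquad\text{for all }x\in\X.
\end{equation}
Moreover $\Psi$ varies by at most $L=(B+2\zeta)/\alpha$ on $\W$. We show that the regret is at most $L+n\beta$.

By convexity, the left side of \eqref{eq:mid} is at most $\Delta(w'|w)$. In the greedy form, optimality of $w_{t+1}$ therefore gives
\begin{align*}
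\ip{x_t}{u-w_t}&\le\Delta(u|w_t)-\Delta(u|w_{t+1})+\ip{x_t}{w_{t+1}-w_t}-\Delta(w_{t+1}|w_t)\\
&\le\Delta(u|w_t)-\Delta(u|w_{t+1})+\beta .
\end{align*}
Sum over $t$ and use $\Delta(u|w_1)\le\Psi(u)-\Psi(w_1)\le L$.

In the lazy form, put $F_t=\Psi-\ip{S_t}{\cdot}$. Since $w_t$ minimizes $F_{t-1}$, inequality \eqref{eq:mid} gives $F_{t-1}(w_{t+1})-F_{t-1}(w_t)\ge\ip{x_t}{w_{t+1}-w_t}-\beta$. Equivalently, $F_t(w_{t+1})\ge F_{t-1}(w_t)-\ip{x_t}{w_t}-\beta$. Sum over $t$ and use $F_n(u)\ge F_n(w_{n+1})$.
\end{proof}

Applied to an optimal learner, the lemma gives a short proof of universality. What we need from it is that \eqref{eq:formula} is a plain maximization.

\begin{lemma}\label{lem:np}
Suppose $\NP=\RP$. For every problem class and efficient learner $\A$, there is an efficient regularizer with regret at most $4\Reg_n(\A)$ in both forms, on every instance and horizon. The iterates can also be computed in polynomial time.
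\end{lemma}

\begin{proof}
Put $B=\Reg_n(\A)\ge\rho$. Weak membership tests on a fine grid define a symmetric set $\X'\subset\X$ with $0\in\X'$ and $\conv\X'\supset0.9\X$. Its points have polynomial bit length and are recognizable in polynomial time.

Let the seed consist of polynomially many random tapes, and average the plays of $\A$ over these tapes. There are $2^{\mathrm{poly}}$ sequences from $\X'$, and each gain lies in $[-\rho,\rho]$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all gains of the averaged learner are within $\rho/(100n)$ of their means. We then have a deterministic learner $\A'$ with regret at most $1.01B$ on $\X'$.

For $\A'$, each $r_t(w)$ is the maximum of a polynomial-time function over strings of polynomial length. Binary search with an $\NP$ oracle computes it to any precision. Since $\NP=\RP$, so does a bounded-error algorithm.

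Take the Moreau envelope of $\Psi_{\A'}$ with parameter $\gamma$, add $\gamma|w|^2$, and divide by $0.9$. The resulting $\Psi$ is differentiable and strictly convex, and the ellipsoid method evaluates it and its gradient. Some $\gamma=2^{-\mathrm{poly}}$ gives $\zeta\le\rho/(100n)$, so Lemma~\ref{lem:formula} bounds the regret by $4B$. Each update is a $2^{\mathrm{poly}}$-Lipschitz map, so polynomially many bits suffice to follow all $n$ iterates.
\end{proof}

\section{Low Regret and Strong Convexity}\label{sec:converse}

Showing that strongly convex functions of small range are hard to compute would not suffice for a lower bound, because Mirror Descent might succeed for some other reason. The next lemma shows that it cannot.

To treat both forms together, we associate a single function $\Psi$ with a lazy sequence $(\Psi_t)$:
\begin{equation}\label{eq:avg}
\Phi_t(S)=\max_{w\in\W}\ \ip{S}{w}-\Psi_t(w),\qquad \Phi=\frac1n\sum_{t=1}^n\Phi_t,\qquad \Psi(w)=\sup_S\ \ip{S}{w}-\Phi(S).
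\end{equation}
Write $\delta_v\Psi(w)=\Psi(w+v)+\Psi(w-v)-2\Psi(w)$.

\begin{lemma}\label{lem:converse}
There is an absolute constant $C$ with the following property. Consider a dual problem whose norm is within a factor $\kappa$ of a Euclidean norm. Suppose that either form of Mirror Descent has regret at most $B\le n/(5000\kappa^2)$. Then, whenever $w\pm v\in\frac12\W$,
\[
\delta_v\Psi(w)\le54B,\qquad\text{and}\qquad
\delta_v\Psi(w)\ge\frac{n}{CB}\norm{v}^2\quad\text{if }\norm{v}\ge\frac{CB}{n}.
\]
In the lazy case, for $w\in\frac12\W$, the supremum in \eqref{eq:avg} is attained at a point with $\norm{S}_*\le n$.
\end{lemma}

The proof is in the Appendix. It steers the algorithm exactly to $w$ and then makes it oscillate there. The last assertion ensures that, for an efficient lazy regularizer, the ellipsoid method evaluates $\Psi$ on $\frac12\W$.

\section{Strong Convexity and Decoding}\label{sec:decode}

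Let $q\ge64k$ be a power of $4$, and put
\[
R=\Big\lfloor\tfrac12\sqrt{q/k}\Big\rfloor,\qquad\text{so that}\qquad R\ge4\quad\text{and}\quad R^2\ge\frac{q}{16k}.
\]
View $y\in\{0,1\}^k$ as the coefficient vector of a polynomial over $\mathbb F_q$. Let $e_y\in\reals^{q^2}$ be $q^{-1/2}$ times the indicator of its graph in $\mathbb F_q^2$. These are unit vectors with nonnegative entries, and $\ip{e_y}{e_{y'}}\le k/q$ for $y\ne y'$.

We use the weighted decoding theorem of Guruswami and Sudan \cite{GS}. Given nonnegative integer weights $\omega$ on $\mathbb F_q^2$, it lists all polynomials of degree at most $k$ whose graphs have total weight greater than $\sqrt k\,|\omega|$. The running time is polynomial in $q$ and the sum of the weights.

\begin{lemma}\label{lem:dec}
Given a nonzero rational $u\in\reals^{q^2}$, one can list in polynomial time all $y$ with $|\ip{u}{e_y}|\ge|u|/R$. Given a nonzero rational matrix $U$ with $q^2$ rows, one can likewise list all $y$ with $|U^\top e_y|\ge|U|/R$.
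\end{lemma}

\begin{proof}
Scale $u$ so that $2q\le|u|\le4q$, and put $\omega_i=\lfloor|u_i|\rfloor$. The graph of a qualifying $y$ has weight at least $2\sqrt k\,|u|-q>\sqrt k\,|\omega|$. For a matrix, a qualifying $y$ must qualify for some nonzero column.
\end{proof}

We call this procedure \emph{decoding}. For a Boolean circuit $\varphi$ on $k$ bits, call $y$ a \emph{witness} if $\varphi(y)=1$, and define
\[
\norm{w}_\varphi=\max\Big\{|w|,\ R\max_{y:\varphi(y)=1}|\ip{w}{e_y}|\Big\},\qquad K_\varphi=\{w:\norm{w}_\varphi\le1\}.
\]
This norm is computable in polynomial time, since any witness that affects its value at $w$ is found by decoding $w$. Let $\Pi_0$ be the class of dual problems $(K_\varphi,K_\varphi^\circ)$ in which $\varphi$ has at most one witness, with $q$ written in unary. The dimension is $d=q^2$. If the witness is $y$, then the Euclidean norm
\[
N(w)=\big(|w|^2+R^2\ip{w}{e_y}^2\big)^{1/2}
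\]
satisfies $\norm{w}_\varphi\le N(w)\le\sqrt2\norm{w}_\varphi$.

A learner does not need to know $y$ in advance, because the first data vector that exploits its ignorance gives $y$ away.

\begin{lemma}\label{lem:learner}
There is a deterministic efficient learner with regret at most $8\sqrt n$ on $\Pi_0$. As long as all data vectors have satisfied $|x_s|\le2$, its total gain after round $t$ is at most $|S_t|$.
\end{lemma}

\begin{proof}
Run lazy Mirror Descent on $K_\varphi$ with $\sqrt n\,|w|^2$ until some $|x_t|>2$. This can happen only if there is a witness $y$. In that case $K_\varphi^\circ$ is the convex hull of the Euclidean unit ball and $\pm Re_y$. So $x_t$ is within distance $1$ of the line through $e_y$, and $|\ip{x_t}{e_y}|\ge\frac{\sqrt3}{2}|x_t|$. Decode $x_t$ to find $y$, and restart with the regularizer $\sqrt n\,N(w)^2$.

With a $\lambda$-strongly convex regularizer of range $L$ and data of dual norm at most $G$, the lazy form has regret at most $L+nG^2/(2\lambda)$ \cite{SS}. The two phases thus contribute at most $2\sqrt n$ and $\frac94\sqrt n$. The round between them contributes at most $2$, and rounding at most $1$.

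In the first phase $w_s=\nabla\Phi(S_{s-1})$, where $\Phi(S)=\max_{w\in K_\varphi}\ip{S}{w}-\sqrt n\,|w|^2$. By convexity, the total gain is at most $\Phi(S_t)-\Phi(0)\le|S_t|$.
\end{proof}

A regularizer has no access to the data. By Lemma~\ref{lem:converse} it must be strongly curved along $e_y$ even at a random point, which carries no information about $y$. The next lemma, proved in the Appendix, recovers $y$ from this curvature.

\begin{lemma}\label{lem:extract}
Let $q$ be large, let $\sigma=1/(16q)$, and let $y$ be the only witness of $\varphi$. Let $\psi:\frac12K_\varphi\to[0,L]$ be convex, with $L\ge1$, and suppose that
\[
\delta_{\sigma e_y}\psi(w)\ge15000\,kL\sigma^2\qquad\text{for all }w\in\tfrac18K_\varphi .
\]
Given $\varphi$, $q$ and values of $\psi$ to accuracy $q^{-5}$, a randomized polynomial-time algorithm finds $y$ with probability at least $1/2$.
\end{lemma}

\section{Universality of Efficient Mirror Descent}\label{sec:main}

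Section~\ref{sec:formula} converted learners into regularizers using an $\NP$ oracle. Sections~\ref{sec:converse} and~\ref{sec:decode} convert regularizers into $\NP$ witnesses. Together they give the main result.

\begin{theorem}\label{thm:main}
Fix $0<\varepsilon<1/4$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\NP=\RP$.
\item[(b)] For every problem class and every efficient learner $\A$, some efficient regularizer has regret at most $4\Reg_n(\A)$ in both forms of Mirror Descent, on every instance and horizon.
\item[(c)] On the class $\Pi_0$ with horizon $n=d$, some efficient regularizer has regret $O(d^{1/4-\varepsilon}\sqrt n)$ in at least one form of Mirror Descent.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:np} shows that (a) implies (b), and Lemma~\ref{lem:learner} shows that (b) implies (c).

Assume (c). Let $\varphi$ have $k$ inputs, with $k$ large, and a unique witness $y$. Let $q$ be the least power of $4$ that is at least $k^{1/\varepsilon}$. Then $d^\varepsilon\ge k^2$. So for a good seed the regret is at most
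\begin{equation}\label{eq:B}
B=\frac{c_0\sqrt{qn}}{k},
\end{equation}
where $c_0>0$ is an absolute constant that we may take as small as we like.

We apply Lemma~\ref{lem:converse} with $\kappa=\sqrt2$ and $v=\sigma e_y$. Since $n\ge q^2$,
\begin{equation}\label{eq:scale}
\frac Bn\le\frac{c_0}{k\sqrt q},\qquad\text{while}\qquad\norm{v}= R\sigma\ge\frac1{64\sqrt{qk}} .
\end{equation}
For small $c_0$, the conditions on $B$ and on $\norm{v}$ both hold. Put $\psi(w)=\Psi(w)+\Psi(-w)-2\Psi(0)$ and $L=54B$. Then $0\le\psi\le L$ on $\frac12K_\varphi$. For $w\in\frac18K_\varphi$ and small $c_0$,
\begin{equation}\label{eq:curv}
\delta_v\psi(w)\ge\frac{nR^2\sigma^2}{CB}\ge\frac{nq}{16CkB^2}\,B\sigma^2=\frac{kB\sigma^2}{16Cc_0^2}\ge15000\,kL\sigma^2 .
\end{equation}
Lemma~\ref{lem:extract} now finds $y$ with constant probability.

On an arbitrary circuit we can run this procedure with a polynomial time limit and check its output. It accepts uniquely satisfiable circuits with constant probability and never accepts unsatisfiable ones. By the theorem of Valiant and Vazirani \cite{VV}, the existence of such a procedure implies $\NP=\RP$.
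\end{proof}

The same proof applies to any polynomial horizon $n\ge d$. On $\Pi_0$ the exponent $1/4$ is exact, because ordinary gradient descent has regret $O(R\sqrt n)=O(d^{1/4}\sqrt n)$. So unless $\NP=\RP$, no efficient regularizer improves the worst-case exponent of gradient descent on this class, although the optimal regularizer is a quadratic.

\section{An Explicit Example}\label{sec:example}

Each instance of $\Pi_0$ has a simple optimal regularizer, which is merely hard to find. We now place exponentially many instances in one space. The result is a problem whose good regularizers are all hard to evaluate, even after unlimited preprocessing.

Let $V(a,y)$ be a polynomial-time predicate on $a,y\in\{0,1\}^k$ such that each $a$ has at most one witness $y$. For example, let $V(a,y)$ say that $y$ and $a/y$ are primes with $y\le a/y$. Call $V$ \emph{hard} if no polynomial-size circuits find the witness of every $a$ that has one. The example is hard if products of two primes cannot be factored by polynomial-size circuits. More generally, a hard predicate exists if $\mathsf{UP}\not\subset\mathsf{P/poly}$.

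Fix $0<\varepsilon<1/16$, and let $q$ be the least power of $4$ that is at least $k^{1/\varepsilon}$. Write $K_a$ for the body of the circuit $V(a,\cdot)$. In the space of $q^2\times q^2$ matrices, which has dimension $d=q^4$, define
\[
\W_k=\conv\Big(\{w:|w|\le1/R\}\ \cup\bigcup_{a\in\{0,1\}^k}\{e_av^\top:v\in K_a\}\Big).
\]

\begin{theorem}\label{thm:explicit}
Consider the dual problems $(\W_k,\W_k^\circ)$ with horizon $n=d$.
\begin{enumerate}
\item[(i)] The norm and its dual are computable in polynomial time.
\item[(ii)] A deterministic polynomial-time learner has regret at most $d^\varepsilon\sqrt n$ for all large $k$.
\item[(iii)] If $V$ is hard, then with any regularizers that are evaluated by polynomial-size circuits, either form of Mirror Descent has regret greater than $d^{1/8-\varepsilon}\sqrt n$ for infinitely many $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For a matrix $x$, put $x^a=x^\top e_a$. Then
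\begin{equation}\label{eq:dualnorm}
\norm{x}_*=\max\Big\{|x|/R,\ \max_a\max_{v\in K_a}\ip{x^a}{v}\Big\}.
\end{equation}
The term indexed by $a$ is at most $|x^a|$. So only indices with $|x^a|\ge|x|/R$ matter, and Lemma~\ref{lem:dec} lists them. The ellipsoid method then computes $\norm{\cdot}_*$, and hence also $\norm{\cdot}$.

(ii) We aggregate $2^k+1$ experts. Expert $\star$ runs lazy gradient descent on the ball of radius $1/R$. Since $|x_t|\le R$, its total gain satisfies $G_\star\ge|S_t|/R-2\sqrt n$ at all times. Expert $a$ runs the learner of Lemma~\ref{lem:learner} on the vectors $x_t^a\in K_a^\circ$, and plays $e_av^\top$ when that learner plays $v$. All gains lie in $[-1,1]$. By \eqref{eq:dualnorm}, the best expert gains at least $\norm{S_n}_*-8\sqrt n$.

Use exponential weights with rate $1/\sqrt n$. Give initial weight $1$ to $\star$ and $2^{-k}/n$ to each $a$. The standard bound for exponential weights shows that the mixture has regret $O((k+\log n)\sqrt n)$, which is $o(d^\varepsilon\sqrt n)$.

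To compute the play after round $t$, decode the nonzero matrices among $S_t,x_1,\dots,x_t$. Simulate $\star$ and each listed expert from the start. An unlisted $a$ satisfies $|x_s^a|\le|x_s|/R\le1$ for all $s\le t$. By Lemma~\ref{lem:learner}, its total gain satisfies
\[
G_a\le|S_t^a|\le|S_t|/R\le G_\star+2\sqrt n .
\]
So the unlisted experts together carry at most a fraction $\exp(2)/n$ of the weight. Dropping them and renormalizing changes the total gain by $O(1)$, and leaves a polynomial-time learner.

(iii) Suppose the regret is at most $d^{1/8-\varepsilon}\sqrt n$ for all large $k$. It is then at most the number $B$ of \eqref{eq:B}. The body $\W_k$ lies between the Euclidean balls of radii $1/R$ and $1$, so we may take $\kappa^2=q$. Since $n=q^4$, Lemma~\ref{lem:converse} applies.

Let $a$ have witness $y$. The matrix $x=Re_ae_y^\top$ has $\norm{x}_*\le1$. Indeed, $|x|=R$, $x^a=Re_y\in K_a^\circ$, and $|x^{a'}|\le Rk/q\le1$ for $a'\ne a$. Pairing with $x$ gives $\norm{e_a(\sigma e_y)^\top}\ge R\sigma$. Also, $v\mapsto e_av^\top$ maps $K_a$ into $\W_k$. Therefore the estimates \eqref{eq:scale} and \eqref{eq:curv} apply to
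\[
\psi_a(v)=\Psi(e_av^\top)+\Psi(-e_av^\top)-2\Psi(0),
\]
and Lemma~\ref{lem:extract} finds $y$ with probability at least $1/2$.

The same $\Psi$ serves all $2^k$ values of $a$. Repeat the procedure $k+1$ times and check the outputs with $V$. By a union bound, some fixed choice of coins succeeds for every $a$ that has a witness. This gives polynomial-size circuits, so $V$ is not hard.
\end{proof}

Some hardness assumption is necessary in (iii). If $\NP\subset\mathsf{P/poly}$, the proof of Lemma~\ref{lem:np} turns the learner in (ii) into a regularizer with polynomial-size circuits.

\section{Conclusion and Discussion}

Every online learner can be summarized by a convex function, namely its worst-case regret against each comparator, and Mirror Descent with this function is as good as the learner up to a constant. But the function must account for all histories at once, while the learner only has to respond to the one that occurs. Theorem~\ref{thm:main} shows that this gap can always be closed in polynomial time exactly when $\NP=\RP$.

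The lower bounds also hold for the expected regret of Follow the Perturbed Leader, provided its perturbations $Z_t$ have densities, can be sampled efficiently, and do not depend on the data. Its mean play is $\nabla\Phi_t(S_{t-1})$ for the convex function $\Phi_t(S)=\E[\norm{S+Z_t}_*-\norm{Z_t}_*]$ \cite{ALST}, and the lazy case of Lemma~\ref{lem:converse} uses nothing more. A sample average approximates $\Phi_t$ uniformly on $\{\norm{S}_*\le n\}$ to inverse polynomial accuracy, which suffices for Lemma~\ref{lem:extract}.

Several questions remain. We do not claim that $1/4$ and $1/8$ are the worst possible exponents over all problems, as both are limited by the radius of the decoder. For the greedy form we treated a constant step size, as in \cite{SST}, and we have not analyzed step sizes that depend on the data. Finally, our norms were built for the purpose. It would be interesting to find a similar separation for polytopes given by a short list of inequalities.

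\begin{thebibliography}{99}
\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.
\bibitem{ABH} A.~Assos, A.~Brahmbhatt, and E.~Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
\bibitem{BGKKLS} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48:63--105, 2001.
\bibitem{DHS} J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 12:2121--2159, 2011.
\bibitem{GSJ} K.~Gatmiry, J.~Schneider, and S.~Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
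\bibitem{GS} V.~Guruswami and M.~Sudan. Improved decoding of Reed--Solomon and algebraic-geometry codes. \emph{IEEE Transactions on Information Theory}, 45(6):1757--1767, 1999.
\bibitem{HK} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.
\bibitem{KS} R.~Kumar and D.~Sivakumar. Proofs, codes, and polynomial-time reducibilities. In \emph{IEEE Conference on Computational Complexity}, 1999.
\bibitem{Minty} G.~Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.
\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Pisier} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20:326--350, 1975.
\bibitem{SS} S.~Shalev-Shwartz. Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning}, 4(2):107--194, 2012.
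\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011. arXiv:1107.4080.
\bibitem{ST} K.~Sridharan and A.~Tewari. Convex games in Banach spaces. In \emph{COLT}, 2010.
\bibitem{VV} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93, 1986.
\bibitem{WGKT} J.~Weibel, P.~Gaillard, W.~Koolen, and A.~Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
The problem is dual, so $B\ge1$. For each form we prove the upper bound $54B$ together with the following claim: for every $w\in\frac12\W$ there is a $\theta$ such that
\begin{equation}\label{eq:coarse}
\Psi(u)\ge\Psi(w)+\ip{\theta}{u-w}+\tfrac14\norm{u-w}-820B/n\qquad\text{for all }u\in\W.
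\end{equation}

The claim implies the lower bound, as follows. Put $\beta=1640B/n$. Adding \eqref{eq:coarse} for $u=w\pm v$ gives $\delta_v\Psi(w)\ge\norm{v}/2-\beta$. If $\norm{v}\ge4\beta$, let $m=\lfloor\norm{v}/(4\beta)\rfloor\ge\norm{v}/(8\beta)$. Then $\norm{v/m}\ge4\beta$, so
\[
\delta_v\Psi(w)=\sum_{|j|<m}(m-|j|)\,\delta_{v/m}\Psi(w+jv/m)\ge m^2\,\frac{\norm{v}}{4m}\ge\frac{\norm{v}^2}{32\beta}.
\]

\medskip\noindent\textbf{The greedy form.}
The algorithm is invariant under linear changes of coordinates. We may thus assume $|w|/\kappa\le\norm{w}\le|w|$, and hence $|x|\le\norm{x}_*\le\kappa|x|$. Write $\theta(w)=\nabla\Psi(w)$. We use three facts.
\begin{itemize}
\item A step from $w$ with input $x$ leads to a point $w'$ with $\theta(w')=\theta(w)+x-\nu$, where $\ip{\nu}{w'}=\norm{\nu}_*$.
\item If $w,w'\in\W$ and $\norm{\theta(w')-\theta(w)}_*\le1$, then the input $\theta(w')-\theta(w)$ is legal and moves the algorithm from $w$ exactly to $w'$.
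\item For all $u,w,w'\in\W$,
\begin{equation}\label{eq:three}
\Delta(u|w')-\Delta(u|w)+\Delta(w'|w)=\ip{\theta(w')-\theta(w)}{w'-u}.
\end{equation}
\end{itemize}

\emph{Step 1: an opening.} To \emph{chase} a point $u$ means to feed vectors $x_t\in\X$ with $\ip{x_t}{u-w_t}=\norm{u-w_t}$ until $\norm{u-w_t}\le1/4$. Each such round adds more than $1/4$ to the regret against $u$.

Begin by chasing $0$. This ends within $4B$ rounds, at a point $z$ with $\norm{z}\le1/4$. The regret $r(u)$ so far is affine in $u$, and $r(0)\ge0$. Hence $r(u)=2r(0)-r(-u)\ge-B$ for all $u\in\W$. It follows that every continuation from $z$ of length at most $n-4B$ has regret at most $2B$.

\emph{Step 2: the range.} From $z$, chase any $u\in\W$. This takes $T\le8B$ rounds and ends at a point $w'$ with $\norm{w'-u}\le1/4$. In each of these rounds, \eqref{eq:three} gives
\[
\Delta(z|w_{t+1})-\Delta(z|w_t)\le\ip{x_t-\nu_t}{w_{t+1}-z}\le\tfrac54-\tfrac34\norm{\nu_t}_* .
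\]
The left sides sum to $\Delta(z|w')\ge0$, so $\sum_t\norm{\nu_t}_*\le5T/3$. Thus $\norm{\theta(w')-\theta(z)}_*\le8T/3$, and
\[
\Delta(w'|z)\le\ip{\theta(w')-\theta(z)}{w'-z}\le10T/3\le27B .
\]
So the closed convex set $M=\{w\in\W:\Delta(w|z)\le27B\}$ satisfies $\W\subset M+\frac14\W$. Comparing support functions gives $\frac34\W\subset M$. This proves the upper bound $54B$. It also shows that $\norm{\theta(w)-\theta(z)}_*\le108B$ for all $w\in\frac12\W$.

\emph{Step 3: exact steering.} Fix $w\in\frac12\W$. We join $z$ to $w$ using Minty's parametrization \cite{Minty} of the graph of $\theta$. Put $\xi=\theta(w)-\theta(z)$ and $\lambda=2000B$. For $s\in[0,1]$, put $m_s=z+s(w-z)\in\frac12\W$ and
\[
p_s=\argmin_{p\in\W}\ \Delta(p|z)-s\ip{\xi}{p}+\tfrac\lambda2|p-m_s|^2 .
\]
Then $p_0=z$ and $p_1=w$. Comparing with $p=m_s$ gives $\frac\lambda2|p_s-m_s|^2\le27B+162B$. So $\norm{p_s-m_s}<1/2$, and $p_s$ is interior to $\W$. Therefore
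\[
\theta(p_s)+\lambda p_s=\theta(z)+\lambda z+s\big(\xi+\lambda(w-z)\big).
\]
Since $\ip{\theta(p_s)-\theta(p_{s'})}{p_s-p_{s'}}\ge0$, it follows that
\[
\norm{\theta(p_s)-\theta(p_{s'})}_*\le\kappa\,|s-s'|\,|\xi+\lambda(w-z)|\le1608\kappa^2B\,|s-s'| .
\]
Hence at most $2000\kappa^2B$ legal inputs move the algorithm along this path from $z$ exactly to $w$.

By \eqref{eq:three}, a move from $p$ to $p'$ has regret $\ip{\theta(p')-\theta(p)}{w-p}\ge\Delta(w|p)-\Delta(w|p')$ against $w$. So the whole path has nonnegative regret against $w$. Its inputs sum to $\xi$, so its regret against any $u\in\W$ is at least $\ip{\xi}{u-w}\ge-162B$.

\emph{Step 4: oscillation.} At $w$, feed any $x$ with $\norm{x}_*\le1/4$, and let $w'$ and $\nu$ be as in the first fact. Monotonicity of $\theta$ gives
\[
\tfrac12\norm{\nu}_*\le\ip{\nu}{w'-w}\le\ip{x}{w'-w}\le\tfrac38 .
\]
So the input $\nu-x$ is legal, and it returns the algorithm to $w$. These two rounds have regret $\ip{x}{w'-w}$ against $w'$.

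Steps 1 and 3 use at most $n/2$ rounds, so we can repeat this cycle at least $n/5$ times. Thus $\frac n5\ip{x}{w'-w}-162B\le2B$, that is, $\ip{x}{w'-w}\le820B/n$. Since $w'$ minimizes $\Delta(\cdot|w)-\ip{x}{\cdot}$ over $\W$, every $u\in\W$ satisfies
\[
\Delta(u|w)-\ip{x}{u-w}\ge-\ip{x}{w'-w}\ge-820B/n .
\]
Optimizing over $x$ gives \eqref{eq:coarse}.

\medskip\noindent\textbf{The lazy form.}
Each $\Phi_t$ is convex and differentiable, its gradients lie in $\W$, and $w_t=\nabla\Phi_t(S_{t-1})$. Subtract a constant so that $\Phi(0)=0$. Put $T=\lceil8B\rceil$, so that $T\le9B\le n/16$.

Let $\norm{x}_*=1$. For $0\le s\le n-T$, feed $0$ for $s$ rounds and then $x$ for $T$ rounds. The regret bound gives
\[
\sum_{j=0}^{T-1}\ip{x}{\nabla\Phi_{s+j+1}(jx)}\ge T-B .
\]
Sum over $s$. For each $j$, fewer than $T$ time indices are missing from the sum, and each missing term is at least $-1$. By convexity,
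\[
\Phi(Tx)\ge\sum_{j=0}^{T-1}\ip{x}{\nabla\Phi(jx)}\ge T-B-2T^2/n\ge\tfrac34T .
\]
Consequently $\Phi(S)\ge\frac34\norm{S}_*$ whenever $\norm{S}_*\ge T$. Also $\Phi(S)\ge-\norm{S}_*$ for all $S$. Hence $0\le\Psi\le2T$ on $\frac34\W$, which gives the upper bound since $4T\le54B$. For $w\in\frac12\W$, the supremum defining $\Psi(w)$ is attained at some $\theta$ with $\norm{\theta}_*\le T$, and $\nabla\Phi(\theta)=w$.

Now fix $x\in\X$, and consider two sequences that both feed $\theta/T$ for $T$ rounds. The first then alternates $x,-x$. The second feeds $0$ once and then alternates $x,-x$. In each round $t\ge T+2$, the gains on the two sequences add up to $-\ip{x}{\nabla\Phi_t(\theta+x)-\nabla\Phi_t(\theta)}$. Each sequence has regret at most $B$ against $0$. Bounding the terms with $t\le T+1$ trivially, we get
\[
n\,\ip{x}{\nabla\Phi(\theta+x)-\nabla\Phi(\theta)}\le2B+4(T+1)\le42B .
\]
By convexity, $\Phi(\theta+x)\le\Phi(\theta)+\ip{x}{w}+42B/n$. Therefore
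\[
\Psi(u)\ge\ip{\theta+x}{u}-\Phi(\theta+x)\ge\Psi(w)+\ip{\theta}{u-w}+\ip{x}{u-w}-42B/n .
\]
Optimizing over $x$ gives \eqref{eq:coarse}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Write $K=K_\varphi$, $e=e_y$ and $\mu=15000kL$. Let $P$ be the orthogonal projection onto $e^\perp$. On $e^\perp$, the norm $\norm{\cdot}_\varphi$ equals $|\cdot|$.

Since $\psi$ is convex with values in $[0,L]$ on $\frac12K$, it is $4L$-Lipschitz on $\frac14K$ with respect to $\norm{\cdot}_\varphi$. So
\[
\tilde\psi(v)=\inf_{w\in K/4}\ \psi(w)+4L\norm{v-w}_\varphi
\]
is convex, is $4L$-Lipschitz in that norm, and agrees with $\psi$ on $\frac14K$. Let $g$ be a standard Gaussian vector in $\reals^{q^2}$, write $g=g'+\gamma e$ with $g'=Pg$, and put
\[
H=\E\big[\tilde\psi(\sigma g)\,(gg^\top-I)\big].
\]

\emph{An upper bound on $e^\perp$.} The function $F(g')=\E_\gamma\tilde\psi(\sigma g'+\sigma\gamma e)$ is $4L\sigma$-Lipschitz on $e^\perp$. By the Gaussian Poincar\'e inequality, its variance is at most $(4L\sigma)^2$. For a symmetric matrix $A$ with $|A|=1$, the variance of $g'^\top Ag'$ is at most $2$. Hence
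\[
\ip{A}{PHP}=\mathrm{Cov}\big(F(g'),\,g'^\top Ag'\big)\le4\sqrt2\,L\sigma ,
\]
and so $|PHP|\le6L\sigma$.

\emph{A lower bound along $e$.} The function $f(t)=\E\tilde\psi(\sigma g'+t\sigma e)$ is convex and Lipschitz. By Markov's inequality, $|\sigma g'|\le1/8$ with probability at least $3/4$. On that event $\sigma g'\in\frac18K$ and $\sigma g'\pm\sigma e\in\frac14K$. Second differences of $\tilde\psi$ are always nonnegative, so $f(1)+f(-1)-2f(0)\ge\frac34\mu\sigma^2$. Let $\phi$ be the standard normal density, and regard $f''$ as a positive measure. Integrating by parts,
\[
e^\top He=\E\big[f(\gamma)(\gamma^2-1)\big]=\int\phi(t)\,f''(dt)\ge\phi(1)\int(1-|t|)_+\,f''(dt)\ge\frac{\mu\sigma^2}{6},
\]
because the last integral equals $f(1)+f(-1)-2f(0)$.

\emph{Estimation.} We have $\sigma g\in\frac14K$ unless $|g|>4q$ or $|\gamma|>4q/R$, which has probability $\exp(-\Omega(q))$. The random matrix defining $H$ has second moment at most $L^2\,\mathrm{poly}(q)$. Average polynomially many samples, rounded to polynomially many bits, using the given values of $\psi$ in place of $\tilde\psi$. The inaccuracy of these values contributes $O(q^{-3})$. With probability at least $1/2$, we obtain a symmetric matrix $\hat H$ with $|\hat H-H|\le L\sigma^2$. Then
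\[
|P\hat HP|\le7L\sigma,\qquad e^\top\hat He\ge\mu\sigma^2/7 .
\]

\emph{Decoding.} Let $h$ be the vector of Euclidean norms of the rows of $\hat H$, so that $|h|=|\hat H|$. Decode every nonzero row of $\hat H$, decode a close rational approximation of $h$, and test all the results with $\varphi$.

Suppose that no row yields $y$. Then $|(\hat He)_i|\le h_i/R$ for every $i$. This has two consequences. First,
\[
|\hat H|^2\le|P\hat HP|^2+2|\hat He|^2\le49L^2\sigma^2+2|\hat H|^2/R^2,
\]
and since $R\ge4$ this gives $|h|\le8L\sigma$. Second, because $e$ has nonnegative entries,
\[
\ip{h}{e}\ge R\,e^\top\hat He\ge R\mu\sigma^2/7 .
\]
Using $R^2\sigma\ge1/(256k)$, we conclude that
\[
\frac{R\,\ip{h}{e}}{|h|}\ge\frac{R^2\sigma\mu}{56L}\ge\frac{15000}{14336}>1 .
\]
So decoding $h$ yields $y$.
\end{proof}

\end{document}
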